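\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Var}{{\mathbb V}{\rm ar}\,}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3mm}}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Nonparametric estimation in a dynamic Erd\H{o}s-R\'enyi graph]{Rate-optimal nonparametric estimation of on- and off-time distributions in a dynamic Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each of $n$ edges switches on and off according to an alternating renewal process, and the total number of edges present is recorded at $K$ consecutive times. Mandjes and Wang proposed a parametric moment estimator for this model and proved asymptotic normality for geometric on- and off-times and fixed $n$. We show that both distributions can be estimated without a parametric model, and without knowing $n$, from second and third moments of the increments of the count. If the cycle length is aperiodic and has a finite mean, the estimator is asymptotically normal at rate $\sqrt{K/n}$, both for fixed $n$ and for $n\to\infty$ with $n=o(K)$. This includes the infinite-variance case, in which the original estimator is shown to lose the $\sqrt K$ rate. We also prove a matching minimax lower bound. In particular, consistent nonparametric estimation is possible if and only if $K/n\to\infty$.

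\vb

\noindent{\sc Keywords.} Dynamic random graphs $\circ$ inverse problem $\circ$ nonparametric inference $\circ$ heavy tails $\circ$ minimax rate
\end{abstract}

\maketitle

\section{Introduction}

{\it Model.} We work with the discrete-time model of Mandjes and Wang \cite{MW}. There are $n$ independent edges, where $n=\binom N2$ for a graph on $N$ vertices. Each edge passes through on-periods distributed as $X\in{\mathbb N}=\{1,2,\ldots\}$ and off-periods distributed as $Y\in{\mathbb N}$, all lengths being independent. Write ${\bs 1}_j(t)$ for the indicator that edge $j$ is on at time $t\in{\mathbb Z}$. These processes are stationary. Our only standing assumption concerns the cycle length $T:=X+Y$:
\begin{equation}\label{A}
\E\,T<\infty\qquad\text{and}\qquad \gcd\{k:\PP(T=k)>0\}=1.
\end{equation}
We put $\lambda:=1/\E\,T$, so that an edge is on with probability $\varrho:=\lambda\,\E\,X$.

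\vb

{\it Objective.} The data are the counts
\[A_n(t):=\sum_{j=1}^n{\bs 1}_j(t),\qquad t=1,\ldots,K,\]
and the unknowns are $f_k:=\PP(X=k)$ and $g_k:=\PP(Y=k)$. In \cite{MW} these probabilities belong to given parametric families, and the parameters are fitted to the time averages of $A_n(t)$ and $A_n(t)A_n(t+\ell)$. The main result there, \cite[Prop.~1]{MW}, is asymptotic normality for geometric $X$ and $Y$ and fixed $n$. For Pareto distributions with tail indices above $2$, \cite[Prop.~2]{MW} adds that the relevant asymptotic variances are finite. We seek an asymptotically normal estimator that needs no parametric model, no tail condition beyond \eqref{A}, and no bound on $n$. Joint growth of $n$ and $K$ is one of the open directions listed in \cite[\S6]{MW}.

\vb

{\it Complications.} There are three obstacles. First, the mean and the covariance function of $A_n$ do not determine $f$ and $g$; Subsection~\ref{SS:FAM} gives a family on which both are constant. Second, if $\E\,T^2=\infty$, then already the time average of $A_n$ fails to converge at rate $\sqrt K$. Third, $A_n$ is nearly Gaussian when $n$ is large, so that information beyond its first two moments is faint.

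\vb

{\it Contributions.} Our estimator is built from the increments of the count. Their moments of order two and three determine $f$ and $g$ through an explicit recursion. Moreover, the effect of very long periods cancels in suitable ratios of their empirical moments. The results are as follows.
\begin{itemize}
\item[$\circ$] Under \eqref{A} alone, the estimators of $f_1,\ldots,f_m,g_1,\ldots,g_m$ are jointly asymptotically normal at rate $\sqrt{K/n}$ for every fixed $m$. This holds for fixed $n$ and for $n\to\infty$ with $n=o(K)$, and we identify the covariance matrix (Proposition~\ref{P1}). For fixed $n$ it yields $\sqrt K$-asymptotically normal estimators in all families considered in \cite{MW}, including Pareto distributions with any indices above $1$.
\item[$\circ$] For fixed $n$, the empirical moments used in \cite{MW} are asymptotically normal at rate $\sqrt K$ if and only if $\E\,T^2<\infty$ (Proposition~\ref{P2}). So a different estimator is needed for heavy tails.
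\item[$\circ$] The rate is optimal. Over natural classes of distributions, the minimax mean squared error is of order $\min\{1,n/K\}$ for all $n$ and $K$ (Proposition~\ref{P3}). For a graph on $N$ vertices, the two distributions can be learned from edge counts precisely when $K/N^2\to\infty$.
\end{itemize}

\vb

{\it Literature.} Three lines of research are relevant.
\begin{itemize}
\item[$\circ$] The approach of \cite{MW} has been carried over to regime switching \cite{MW2} and to Chung-Lu graphs \cite{HMW}. Related estimators have been developed for maximum-entropy models \cite{GMPW} and for observations of a population living on the graph \cite{BMM}. This work is parametric. For Markov chains observed through aggregate counts, Bernstein and Sheldon \cite{BS} found that the accuracy of a moment estimator does not deteriorate with the population size. Proposition~\ref{P3} shows that a loss is unavoidable for general on- and off-times.
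\item[$\circ$] The closest nonparametric work we know of is by Dabrowski, McDonald and R\"osler \cite{DMR}; see also \cite{DM}. They estimate the sojourn distributions of an unknown number of ion channels from their total current. Their record is in continuous time, so that each switch is visible as a unit step, whereas here many switches may cancel within one time step. Higher-order correlations have also been used to fit channel kinetics \cite{LF}. In the M/G/$\infty$ queue the covariance function alone identifies the service distribution \cite{GOL}. The long memory of heavy-tailed on-off sources is analyzed in \cite{MRRS,TWS}, and filters with zero sum are a familiar tool for such data \cite{FRS}.
\item[$\circ$] Our central limit theorem uses Hoeffding's decomposition and the Lindeberg method for multilinear forms \cite{MOO}. The lower bound follows the principle, known from multireference alignment \cite{PWBRS}, that two models with equal first and second moments are as hard to separate as a third moment is to estimate. Elementary symmetric polynomials are used to bound $\chi^2$-divergences of permutation mixtures in \cite{HNW}. In our problem the labels are lost separately at each of the $K$ times, and we derive a bound suited to that setting.
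\end{itemize}

\vb

{\it Organization.} Section~\ref{PREL} contains the identification formula and a moment inequality. Section~\ref{MOM} introduces the estimator and establishes its asymptotic normality. Section~\ref{LOW} treats optimality, and Section~\ref{DISC} lists what remains open. Two proofs are deferred to the appendices.

\section{Preliminaries}\label{PREL}

In this section we derive the two facts on which the estimator rests. Define
\[d_j(t):={\bs 1}_j(t)-{\bs 1}_j(t-1),\qquad D(t):=A_n(t)-A_n(t-1)=\sum_{j=1}^n d_j(t).\]
We drop the index $j$ for a generic edge, and let ${\mathscr F}_t$ be its history up to time $t$. Thus $d(t)=1$ if an on-period starts at $t$, and $d(t)=-1$ if an off-period starts at $t$. Both events have probability $\lambda$. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable and $|\cdot|$ for the Euclidean norm.

\subsection{Identification from the increments}
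For $k\ge0$, let
\[u_k:=\E[d(k)\,|\,d(0)=1],\quad v_k:=-\E[d(k)\,|\,d(0)=-1],\quad a_k:=\frac{u_k+v_k}2,\quad b_k:=\frac{u_k-v_k}2.\]
All these numbers lie in $[-1,1]$, and $u_0=v_0=1$. Conditioning on the length of the period that starts at time $0$ gives
\begin{equation}\label{rec}
u_k=-\sum_{\ell=1}^k f_\ell\, v_{k-\ell},\qquad v_k=-\sum_{\ell=1}^k g_\ell\, u_{k-\ell},\qquad k\ge1.
\end{equation}
Let $F,G,U,V$ be the generating functions of $f,g,u,v$, and put $H:=FG$. Then \eqref{rec} reads $U=1-FV$ and $V=1-GU$, so that
\begin{equation}\label{UV}
U=\frac{1-F}{1-H},\qquad V=\frac{1-G}{1-H}.
\end{equation}
Finally, let $c_h:=\E[d(0)d(h)]$ for $h\in{\mathbb Z}$, and $a_{-k}:=a_k$.

\begin{lemma}\label{L1}
The sequences $u$ and $v$ are absolutely summable. Furthermore $c_0=2\lambda$, $c_h=c_0a_h$, and for all $n\ge1$ and $k\ge0$,
\begin{equation}\label{ab}
a_k=\frac{\E[D(t)D(t+k)]}{\E[D(t)^2]},\qquad b_k=\frac{\E[D(t)^2D(t+k)]}{\E[D(t)^2]}.
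\end{equation}
\end{lemma}

\begin{proof}
The function $\bar H(z):=(1-H(z))/(1-z)=\sum_{k\ge0}\PP(T>k)z^k$ has summable coefficients. It has no zero in the closed unit disc, because $\bar H(1)=\E\,T$ and, by aperiodicity, $H(z)=1$ only for $z=1$. By Wiener's lemma, $1/\bar H$ has absolutely summable coefficients. So do $(1-F)/(1-z)$ and $(1-G)/(1-z)$, and the first claim follows from \eqref{UV}.

Distinguishing $d(0)=\pm1$ gives $\E[d(0)d(k)]=2\lambda a_k$ and $\E[d(0)^2d(k)]=2\lambda b_k$. The edges are independent and their increments are centered. Hence all moments of $D$ of order two and three are $n$ times those of $d$, which proves \eqref{ab}.
\end{proof}

Since an edge regenerates at each switch, we also have
\begin{equation}\label{reg}
\E[d(t+k)\,|\,{\mathscr F}_t]=a_k\,d(t)+b_k\qquad\text{on the event }\{d(t)\ne0\}.
\end{equation}

\subsection{A moment inequality}
The next lemma says that weighted sums of increments obey the same fourth-moment bound as sums of independent variables, however heavy the tails are. Let $\Lambda$ be the maximum of $|U|$ and $|V|$ over the closed unit disc. By Lemma~\ref{L1}, $1\le\Lambda<\infty$.

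\begin{lemma}\label{L2}
For every finitely supported real sequence $x$,
\[\Big\|\sum_t x_t\,d(t)\Big\|_4\le12\,\Lambda\,|x|.\]
Consequently, $\sum_h(\E[\phi\,d(h)])^2<\infty$ for every square-integrable random variable $\phi$.
\end{lemma}

\begin{proof}
By stationarity we may assume that $x$ is supported on $\{1,\ldots,L\}$. Let $\tau_1<\tau_2<\cdots$ be the positive times at which $d\ne0$. Define
\[y_+(t):=\sum_{k\ge0}u_kx_{t+k},\qquad y_-(t):=-\sum_{k\ge0}v_kx_{t+k}.\]
By Parseval's identity, $|y_\pm|\le\Lambda|x|$. Put $\eta_i:=y_\pm(\tau_i)$, with the sign of $d(\tau_i)$. Let $M_i$ be the conditional expectation of $\sum_tx_td(t)$ given $(\tau_j,d(\tau_j))_{j\le i}$. Then $M_0=0$, $M_{L+1}=\sum_tx_td(t)$, and by regeneration
\[M_i=\sum_{j<i}x_{\tau_j}d(\tau_j)+\eta_i,\qquad i\ge1.\]
The martingale differences are therefore $\eta_1$ and $x_{\tau_i}d(\tau_i)+\eta_{i+1}-\eta_i$. As the $\tau_i$ are distinct, the sum of the squared differences is at most
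\[3|x|^2+6\big(|y_+|^2+|y_-|^2\big)\le15\Lambda^2|x|^2.\]
By Burkholder's inequality \cite{BUR}, the $L^4$-norm of a martingale is at most $3$ times that of its square function. This proves the first claim. For the second, apply the first to $x_h:=\E[\phi\,d(h)]$ restricted to a finite set. The Cauchy-Schwarz inequality gives $|x|^2\le12\Lambda\|\phi\|_2|x|$, uniformly in that set.
\end{proof}

\section{Method of moments}\label{MOM}

We now turn \eqref{ab} into an estimator and derive its limit distribution. We then specialize to the parametric setting of \cite{MW}. Throughout, $m\in{\mathbb N}$ is fixed.

\subsection{Estimator}
For $k\ge1$ let $I_k:=\{2,\ldots,K-k\}$. With the convention $0/0:=0$, define
\[\hat a_k:=\frac{\sum_{t\in I_k}D(t)D(t+k)}{\sum_{t\in I_k}D(t)^2},\qquad
\hat b_k:=\frac{\sum_{t\in I_k}D(t)^2D(t+k)}{\sum_{t\in I_k}D(t)^2}.\]
Put $\hat u_k:=\hat a_k+\hat b_k$ and $\hat v_k:=\hat a_k-\hat b_k$, and solve \eqref{rec} recursively:
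\begin{equation}\label{est}
\hat f_k:=-\hat u_k-\sum_{\ell=1}^{k-1}\hat f_\ell\,\hat v_{k-\ell},\qquad
\hat g_k:=-\hat v_k-\sum_{\ell=1}^{k-1}\hat g_\ell\,\hat u_{k-\ell}.
\end{equation}
For instance, $\hat f_1=-\hat a_1-\hat b_1$ and $\hat g_1=-\hat a_1+\hat b_1$. The value of $n$ is not used. Bold symbols such as ${\bs a}$ or $\hat{\bs f}$ denote the vectors of entries $1,\ldots,m$. By \eqref{rec} and \eqref{est}, there is a polynomial map $\Phi$ with $({\bs f},{\bs g})=\Phi({\bs a},{\bs b})$ and $(\hat{\bs f},\hat{\bs g})=\Phi(\hat{\bs a},\hat{\bs b})$.

\subsection{Asymptotic normality for general on- and off-times}\label{SS:AN}
We start by splitting the estimation error according to the number of edges involved. Define $W_k:=\sum_{t\in I_k}D(t)^2$ and
\[R_k(t):=D(t)D(t+k)-a_kD(t)^2,\qquad S_k(t):=D(t)^2D(t+k)-b_kD(t)^2.\]
If $W_k>0$, then
\begin{equation}\label{err}
\hat a_k-a_k=\frac1{W_k}\sum_{t\in I_k}R_k(t),\qquad \hat b_k-b_k=\frac1{W_k}\sum_{t\in I_k}S_k(t).
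\end{equation}
Abbreviate $d_i:=d_i(t)$ and $d_i':=d_i(t+k)$. For distinct edges $i,j,l$, introduce the {\it kernels}
\begin{align*}
R^i_k(t)&:=d_i\,(d_i'-a_kd_i-b_k),& S^i_k(t)&:=d_i^2\,(d_i'-a_kd_i-b_k),\\
R^{ij}_k(t)&:=d_i\,(d_j'-a_kd_j),& S^{ij}_k(t)&:=(d_i^2-c_0)\,d_j'+(2d_id_i'-2c_k-b_kd_i)\,d_j,\\
&& S^{ijl}_k(t)&:=d_i\,d_j\,d_l'.
\end{align*}
Let $\sum^*$ denote a sum over ordered tuples of distinct edges. Expanding the products and using $d_i^3=d_i$, we find
\begin{equation}\label{dec}
\begin{aligned}
R_k(t)&=\sum\nolimits^*R^i_k(t)+\sum\nolimits^*R_k^{ij}(t)+b_kD(t),\\
S_k(t)&=\sum\nolimits^*S^i_k(t)+\sum\nolimits^*S_k^{ij}(t)+\sum\nolimits^*S_k^{ijl}(t)\\
&\qquad+a_kD(t)+(n-1)\big(c_0D(t+k)+2c_kD(t)\big).
\end{aligned}
\end{equation}

Let $I$ be an interval of $L\ge1$ integers, let $k\le m$, and let $C$ denote constants that depend on $m$ and $\Lambda$ only. We use three facts about the terms in \eqref{dec}.
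\begin{itemize}
\item[(a)] {\it The sum of any one kernel over $t\in I$ has $L^4$-norm at most $C\sqrt L$.} A one-edge kernel is bounded and ${\mathscr F}_{t+k}$-measurable, and by \eqref{reg} its conditional mean given ${\mathscr F}_t$ is zero. Along each residue class modulo $k$ it is thus a martingale difference sequence, and Burkholder's inequality applies. Every other kernel is a sum of at most two products, each consisting of one increment of one edge and a bounded function of the other edges. Condition on those other edges and apply Lemma~\ref{L2}.
\item[(b)] {\it Summed over $t\in I$, each starred sum of $r$-edge kernels has $L^2$-norm at most $Cn^{r/2}\sqrt L$.} Integrating a kernel over any one of its edges gives zero. Kernels with different sets of edges are therefore orthogonal, at any two times, and the claim follows from (a).
\item[(c)] {\it We have $\|\sum_{t\in I}D(t)\|_2\le\sqrt n$.} The sum telescopes to a sum of $n$ independent centered variables that are bounded by $1$.
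\end{itemize}
Together these give
\begin{equation}\label{L2b}
\Big\|\sum_{t\in I}R_k(t)\Big\|_2\le Cn\sqrt L,\qquad \Big\|\sum_{t\in I}S_k(t)\Big\|_2\le Cn^{3/2}\sqrt L.
\end{equation}
Next write $D(t)^2=\sum_id_i^2+\sum^*d_id_j$, and treat the second sum as in (a) and (b). With $L=|I_k|$, this gives
\begin{equation}\label{Wb}
\E\Big(\frac{W_k}{nL}-c_0\Big)^2\le\Var\Big(\frac1L\sum_{t=1}^Ld(t)^2\Big)+\frac CL.
\end{equation}
A single edge is ergodic. Hence $W_k/(nK)\to c_0$ in probability as $K\to\infty$, uniformly in $n$.

The decomposition also supplies the covariance matrix. For $\nu\in{\mathbb N}$ and $r\in\{1,2,3\}$, let ${\bs\zeta}_r(t)\in{\mathbb R}^{2m}$ be the sum, over all orderings $\pi$ of the edges $1,\ldots,r$, of the vectors
\[\big(R^\pi_1(t),\ldots,R^\pi_m(t),\ \nu^{-1/2}S^\pi_1(t),\ldots,\nu^{-1/2}S^\pi_m(t)\big)^\top,\]
where $R_k^\pi:=0$ for $r=3$. Set
\begin{equation}\label{Sig}
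\Sigma_\nu:=\frac1{(c_0\nu)^2}\sum_{r=1}^3\binom\nu r\sum_{h\in{\mathbb Z}}\E\big[{\bs\zeta}_r(0)\,{\bs\zeta}_r(h)^\top\big].
\end{equation}
Let $\Sigma_\infty$ be the block-diagonal matrix with the $m\times m$ blocks
\begin{equation}\label{Siginf}
\begin{aligned}
\Sigma^{a}_{k\ell}&:=\sum_{h\ge1}(a_{h+k}+a_{h-k}-2a_ka_h)(a_{h+\ell}+a_{h-\ell}-2a_\ell a_h),\\
\Sigma^{b}_{k\ell}&:=c_0\sum_{h\in{\mathbb Z}}\big(2a_h^2\,a_{h+\ell-k}+4a_h\,a_{h+\ell}\,a_{h-k}\big).
\end{aligned}
\end{equation}
The first block is Bartlett's formula for sample autocorrelations. We can now state the main result.

\begin{proposition}\label{P1}
Assume \eqref{A}. Let $K\to\infty$, and let $n=n_K$ converge to some $\nu\in{\mathbb N}\cup\{\infty\}$.
\begin{itemize}
\item[(i)] The series in \eqref{Sig} and \eqref{Siginf} converge absolutely.
\item[(ii)] Without any restriction on the growth of $n$,
\[\Big(\sqrt K\,(\hat{\bs a}-{\bs a}),\ \sqrt{K/n}\,(\hat{\bs b}-{\bs b})\Big)\overset{\rm d}\to({\bs Z}^a,{\bs Z}^b)\sim{\mathscr N}({\bs 0},\Sigma_\nu).\]
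\item[(iii)] If $n/K\to0$, then
\[\sqrt{K/n}\,\big(\hat{\bs f}-{\bs f},\ \hat{\bs g}-{\bs g}\big)\overset{\rm d}\to({\bs Z}^f,{\bs Z}^g),\]
a centered normal vector. Here $Z^f_k$ and $Z^g_k$ are the coefficients of $z^k$ in the power series
\[-\frac{Z_++FZ_-}{V}\quad\text{and}\quad-\frac{Z_-+GZ_+}{U},\qquad Z_\pm(z):=\sum_{k=1}^m\big(\nu^{-1/2}Z_k^a\pm Z_k^b\big)z^k,\]
with $\infty^{-1/2}:=0$.
\end{itemize}
\end{proposition}

For $\nu=\infty$ we need the following lemma, which is proven in Appendix~\ref{AppA}.

\begin{lemma}\label{L3}
For $0\le k\le m$, define
\[Q_{2,k}:=\frac1{n\sqrt L}\sum\nolimits^*\sum_{t=1}^Ld_i(t)d_j(t+k),\qquad
Q_{3,k}:=\frac1{n^{3/2}\sqrt L}\sum\nolimits^*\sum_{t=1}^Ld_i(t)d_j(t)d_l(t+k).\]
As $\min\{n,L\}\to\infty$, these variables converge jointly in distribution to a centered normal vector. In the limit the two groups are independent, and the $(k,\ell)$-covariances within them are
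\[\sum_{h\in{\mathbb Z}}(c_hc_{h+\ell-k}+c_{h+\ell}c_{h-k})\qquad\text{and}\qquad\sum_{h\in{\mathbb Z}}(2c_h^2c_{h+\ell-k}+4c_hc_{h+\ell}c_{h-k}),\]
respectively.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{P1}]
{\it Step 1: part (i).} For \eqref{Siginf} the claim follows from Lemma~\ref{L1}. In \eqref{Sig}, the terms with $r=1$ vanish for $|h|\ge m$, by \eqref{reg}. For $r\ge2$, split the kernels into products as in (a), so that in each product one distinguished edge enters through a single increment. The mixed moment of such a product at time $0$ and such a product at time $h$ factorizes over the edges into bounded factors. If the two distinguished edges coincide, one factor is $c_{h+s}$ for a fixed $s$, and this is absolutely summable in $h$. Otherwise there are two factors of the form $\E[\phi\,d(\pm h+s)]$ with $\phi$ and $s$ fixed. Each of these is square summable by Lemma~\ref{L2}, so their product is absolutely summable.

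\medskip

{\it Step 2: part (ii) for finite $\nu$.} Eventually $n=\nu$. By \eqref{err} and the convergence of $W_k/(nK)$, it suffices to prove that
\begin{equation}\label{goal}
\frac1{n\sqrt K}\sum_{t\in I_m}\big(R_1(t),\ldots,R_m(t),\ n^{-1/2}S_1(t),\ldots,n^{-1/2}S_m(t)\big)\overset{\rm d}\to{\mathscr N}({\bs 0},c_0^2\Sigma_\nu).
\end{equation}
Here \eqref{L2b} allowed us to replace $I_k$ by $I_m$. By (c), the terms of \eqref{dec} that are linear in $D$ contribute $O(K^{-1/2})$ in $L^2$ to \eqref{goal}, and we discard them. Both reductions are uniform in $n$.

Fix a linear combination of the coordinates. What remains of the summand is a bounded, centered, stationary sequence $\xi_t$. By orthogonality and Step~1, $L^{-1}\Var\sum_{t=1}^L\xi_t$ converges to the variance $\sigma^2$ prescribed by \eqref{goal}. If $\sigma^2=0$, there is nothing more to prove.

Suppose $\sigma^2>0$. The {\it state} of an edge, meaning its phase together with the age of the current period, is a countable Markov chain. By \eqref{A} it is irreducible, aperiodic and positive recurrent. The same holds for $\nu$ independent copies, so $(\xi_t)$ is strongly mixing. By (a), the variables $L^{-1}(\sum_{t=1}^L\xi_t)^2$ are bounded in $L^2$, and hence uniformly integrable. A centered, stationary, strongly mixing sequence with this property and with $L^{-1}\Var\sum_{t=1}^L\xi_t\to\sigma^2>0$ satisfies the central limit theorem \cite{DEN}. The Cram\'er-Wold device now gives \eqref{goal}.

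\medskip

{\it Step 3: part (ii) for $\nu=\infty$.} Again we prove \eqref{goal}. Take $L=|I_m|$ and shift time by one unit. By (b) and (c), the coordinates in \eqref{goal} equal $Q_{2,k}-a_kQ_{2,0}$ and $Q_{3,k}$, up to errors of order $n^{-1/2}+K^{-1/2}$ in $L^2$. Lemma~\ref{L3} gives joint normality. Substituting $c_h=c_0a_h$ shows that the limiting covariance matrix is $c_0^2\Sigma_\infty$.

\medskip

{\it Step 4: part (iii).} By (ii), $\sqrt{K/n}\,(\hat{\bs a}-{\bs a},\hat{\bs b}-{\bs b})$ converges to $(\nu^{-1/2}{\bs Z}^a,{\bs Z}^b)$. Since $K/n\to\infty$, the delta method applies to $\Phi$. Differentiating $FV=1-U$ and $GU=1-V$ gives $V\,{\rm d}F=-{\rm d}U-F\,{\rm d}V$ and $U\,{\rm d}G=-{\rm d}V-G\,{\rm d}U$, which yields the stated limit.
\end{proof}

\begin{remark}
The factor $n$ comes from having to separate $f$ from $g$. Smooth functions of ${\bs a}$, such as $f_1+g_1=-2a_1$, are estimated at rate $\sqrt K$ however large $n$ is. If $g$ is known, then $U=(U+V-1)/(1-G)$ shows that every $f_k$ is a polynomial in $a_1,\ldots,a_k$. In that case ${\bs f}$ has a $\sqrt K$-asymptotically normal estimator in all regimes of Proposition~\ref{P1}(ii). \hfill$\Diamond$
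\end{remark}

\subsection{Parametric families}
In each family considered in \cite{MW}, the parameters are smooth functions of $\PP(X>1)=1-f_1$ and $\PP(X>2)=1-f_1-f_2$.
\begin{itemize}
\item[$\circ$] For the geometric distribution with parameter $p$, we have $p=f_1$.
\item[$\circ$] For the Weibull distribution $\PP(X>k)=\exp(-\kappa k^\alpha)$, we have $\kappa=-\log\PP(X>1)$ and $2^\alpha=\log\PP(X>2)/\log\PP(X>1)$.
\item[$\circ$] For the Pareto distribution $\PP(X>k)=(1+kx)^{-\alpha}$, with scale $1/x>0$ and $\alpha>1$, the same ratio of logarithms equals $\log(1+2x)/\log(1+x)$. Its derivative has the sign of $2\psi(x)-\psi(2x)$, where $\psi(x):=(1+x)\log(1+x)$. This is negative, because $\psi$ is strictly convex and $\psi(0)=0$. So $x$, and then $\alpha$, is recovered smoothly.
\end{itemize}
The same applies to $Y$. By Proposition~\ref{P1} and the delta method, for fixed $n$ and any pair of these families, all parameters have jointly asymptotically normal estimators at rate $\sqrt K$.

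For comparison, we determine when the estimator of \cite{MW} has this property. It is based on
\[\hat\mu(0):=\frac1K\sum_{t=1}^KA_n(t),\qquad\hat\mu(\ell):=\frac1{K-\ell}\sum_{t=1}^{K-\ell}A_n(t)A_n(t+\ell),\quad\ell\ge1.\]
Put $\hat\varrho:=\hat\mu(0)/n$ and $\hat c_k:=(n|I_k|)^{-1}\sum_{t\in I_k}D(t)D(t+k)$ for $k\ge0$, where $I_0:=\{2,\ldots,K\}$. The next result is proven in Appendix~\ref{AppB} by classical arguments.

\begin{proposition}\label{P2}
Assume \eqref{A}, and let $K\to\infty$.
\begin{itemize}
\item[(i)] If $\E\,T^2<\infty$ and $n$ is fixed, then $\sqrt K\,(\hat\mu(\ell)-\E\,\hat\mu(\ell))_{0\le\ell\le m}$ has a centered normal limit. This remains true if $A_n$ is replaced by any other subgraph count.
\item[(ii)] If $\E\,T^2<\infty$ and $n\to\nu\in{\mathbb N}\cup\{\infty\}$, then $\sqrt K\,(\hat\varrho-\varrho,\hat c_0-c_0,\ldots,\hat c_m-c_m)$ has a centered normal limit.
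\item[(iii)] If $\E\,T^2=\infty$ and $n$ is fixed, then $\sqrt K\,|\hat\varrho-\varrho|\to\infty$ in probability.
\end{itemize}
\end{proposition}

The first moment equation of \cite{MW} forces the fitted on-probability to equal $\hat\varrho$. Whenever $\varrho$ is locally Lipschitz in the parameters, part (iii) therefore shows that the estimator of \cite{MW} is not $\sqrt K$-consistent if $\E\,T^2=\infty$. This covers Pareto indices in $(1,2]$.

Part (ii) deals with parametric estimation in large graphs. The $c_k$ are the negative second differences of the covariance function of an edge. So, given $n$, the vector $(\varrho,c_0,\ldots,c_m)$ and the vector $(\E\,\hat\mu(\ell))_{0\le\ell\le m+1}$ determine each other smoothly. If $\E\,T^2<\infty$, any parameter that is smoothly determined by the moment equations of \cite{MW} can thus be estimated at rate $\sqrt K$, also when $n\to\infty$.

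\begin{remark}
In the geometric case the estimators of \cite{MW} satisfy $\hat q=\hat p\,\hat\varrho/(1-\hat\varrho)$. To first order, $\hat q-q$ therefore equals $(q/p)(\hat p-p)+p\,(\hat\varrho-\varrho)/(1-\varrho)^2$. The second term is missing from the computation behind the rank-one covariance matrix in \cite[Prop.~1(ii)]{MW}. Asymptotic normality itself is not affected. \hfill$\Diamond$
\end{remark}

\section{Beyond the method of moments: optimality of the rate}\label{LOW}

One might hope that another procedure, such as maximum likelihood, avoids the factor $n$. In this section we show that none does. For $M\ge20$, let ${\mathscr C}_M$ be the class of pairs $(f,g)$ with
\[\E\,T^2\le M\qquad\text{and}\qquad\max_\ell\,\min\{\PP(T=\ell),\PP(T=\ell+1)\}\ge1/M.\]
These conditions imply \eqref{A}, and serve to make the upper bound uniform.

\begin{proposition}\label{P3}
In the following statements, estimators may be arbitrary functions of $n$ and of $A_n(1),\ldots,A_n(K)$.
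\begin{itemize}
\item[(i)] There are an absolute constant $c>0$ and a constant $C=C(m,M)$ such that, for all $n,K\ge1$,
\[c\,\min\Big\{1,\frac nK\Big\}\le\inf_{\tilde{\bs f},\tilde{\bs g}}\ \sup_{(f,g)\in{\mathscr C}_M}\E\big[|\tilde{\bs f}-{\bs f}|^2+|\tilde{\bs g}-{\bs g}|^2\big]\le C\,\min\Big\{1,\frac nK\Big\}.\]
The upper bound is attained by \eqref{est}, with each entry truncated to $[0,1]$.
\item[(ii)] Let $n=n_K$ be any sequence. Estimators of the entire sequences $f$ and $g$ that are consistent in $\ell^1$ for every pair satisfying \eqref{A} exist if and only if $K/n\to\infty$.
\end{itemize}
\end{proposition}

We first construct a family of models whose edges are uncorrelated in time. We then show that aggregation makes its members hard to distinguish. The proof of the proposition follows in Subsection~\ref{SS:PF}.

\subsection{A family with constant mean and covariance}\label{SS:FAM}
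For $|\theta|\le1/6$, define $\sigma_k$ by
\begin{equation}\label{fam}
\sum_{k\ge0}\sigma_kz^k=\frac2{2-(1+\theta)z+\theta z^2}.
\end{equation}
That is, $\sigma_0=1$, $\sigma_1=(1+\theta)/2$, and $2\sigma_{k+1}=(1+\theta)\sigma_k-\theta\sigma_{k-1}$ for $k\ge1$. The ratios $\rho_k:=\sigma_k/\sigma_{k-1}$ satisfy $2\rho_{k+1}=1+\theta(1-1/\rho_k)$, so by induction they stay in $[1/3,2/3]$. Hence $\PP(X>k):=\sigma_k$ defines an on-time distribution $f^\theta$. We take $g^\theta:=f^{-\theta}$ as the off-time distribution.

From \eqref{fam} we get $\E\,X=\E\,Y=2$, $\E\,X^2=6-4\theta$ and $\E\,Y^2=6+4\theta$. Thus $\E\,T^2=20$. The probabilities $\PP(T=2)$ and $\PP(T=3)$ are continuous in $\theta$ and equal $1/4$ at $\theta=0$. So $(f^\theta,g^\theta)\in{\mathscr C}_{20}$ for all small $|\theta|$. Note that $f_1^\theta=(1-\theta)/2$.

Encode a trajectory as $x_t:=2\cdot{\bs 1}(t)-1$, and write $x_S:=\prod_{t\in S}x_t$. For $\theta=0$ the $x_t$ are independent uniform signs. Call a subset of $\{1,\ldots,K\}$ a {\it tile} if it has $3$, $4$ or $5$ elements and successive elements differ by at most $2$.

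\begin{lemma}\label{L4}
Let $S\subseteq\{1,\ldots,K\}$. Then $\E_\theta\,x_S=0$ unless $S$ is a (possibly empty) disjoint union of tiles. In all cases $|\E_\theta\,x_S|\le\delta^{|S|}$, where $\delta:=2|\theta|^{1/3}$.
\end{lemma}

\begin{proof}
Let $p_k$ be the probability of the word $(x_1,\ldots,x_k)$. Since $\varrho=1/2$ and $\lambda=1/4$, we have $p_1=1/2$ and $p_2=1/4$ for every word. We claim that, for $k\ge2$,
\begin{equation}\label{word}
2p_{k+1}=(1+\theta x_{k+1})\,p_k-\theta x_{k+1}\,1\{x_k=x_{k-1}\}\,p_{k-1}.
\end{equation}
Reversing all signs and replacing $\theta$ by $-\theta$ preserves both the model and \eqref{word}, so we may assume $x_k=1$. Summed over $x_{k+1}=\pm1$, both sides give $2p_k$, so we may also assume $x_{k+1}=1$.

Suppose first that $(x_1,\ldots,x_k)$ ends in a run of exactly $j<k$ ones. Then $p_k=p_{k-j+1}\sigma_{j-1}$ and $p_{k+1}=p_{k-j+1}\sigma_j$. If $j\ge2$, then also $p_{k-1}=p_{k-j+1}\sigma_{j-2}$. So \eqref{word} is the formula for $\sigma_1$ when $j=1$, and the recursion for $\sigma_j$ when $j\ge2$. If instead the word consists of ones only, then $p_k=\lambda\sum_{i\ge k-1}\sigma_i$, and these tail sums obey the same recursion. This proves \eqref{word}.

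Let ${\mathscr L}_k:=2^kp_k$, so that ${\mathscr L}_K=\sum_S(\E_\theta\,x_S)\,x_S$. Then ${\mathscr L}_1={\mathscr L}_2=1$, and \eqref{word} becomes
\[{\mathscr L}_{k+1}-{\mathscr L}_k=\theta x_{k+1}({\mathscr L}_k-{\mathscr L}_{k-1})-\theta x_{k-1}x_kx_{k+1}{\mathscr L}_{k-1}.\]
By induction, ${\mathscr L}_k-{\mathscr L}_{k-1}=-\sum_{j=1}^{k-2}\theta^{k-j-1}x_jx_{j+1}\cdots x_k\,{\mathscr L}_j$. Summing over $k$ and iterating, we obtain
\begin{equation}\label{exp}
{\mathscr L}_K=\sum_{r\ge0}\ \sum_{J_1,\ldots,J_r}\ \prod_{i=1}^r\big(-\theta^{|J_i|-2}\,x_{J_i}\big).
\end{equation}
The inner sum runs over sequences of intervals in $\{1,\ldots,K\}$ with $|J_i|\ge3$ and $\max J_i\le\min J_{i+1}$.

Group such a sequence into maximal chains in which consecutive intervals share an endpoint. Shared endpoints cancel, since $x_t^2=1$. A chain therefore contributes $\pm\theta^{|B|-2}x_B$, where $B$ consists of its two outer endpoints and the interior points of its intervals. We have $|B|\ge3$, and successive elements of $B$ differ by at most $2$. Hence $B$ is a disjoint union of tiles, and $|\theta|^{|B|-2}\le|\theta|^{|B|/3}$.

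The set $B$ determines its chain, because the shared endpoints are exactly the holes in $B$. A term of \eqref{exp} with monomial $x_S$ is thus determined by a cutting of $S$ into consecutive groups. There are at most $2^{|S|}$ cuttings, and the lemma follows.
\end{proof}

\subsection{The effect of aggregation}
Let $P_\theta$ be the law of $(A_n(1),\ldots,A_n(K))$ under $(f^\theta,g^\theta)$, and put $\chi^2(\theta):=\E_0({\rm d}P_\theta/{\rm d}P_0-1)^2$.

\begin{lemma}\label{L5}
There are absolute constants $\theta_0,C_0>0$ such that, for all $|\theta|\le\theta_0$ and all $n,K\ge1$,
\[1+\chi^2(\theta)\le\exp\big(C_0\,\theta^2K/n\big).\]
\end{lemma}

\begin{proof}
{\it Step 1: an orthogonal expansion.} Let $x^1,\ldots,x^n$ be the sign trajectories of the edges. For ${\bs r}\in\{0,\ldots,n\}^K$, let $\Psi_{\bs r}$ be the product over $t$ of the elementary symmetric polynomial of degree $r_t$ in $x^1_t,\ldots,x^n_t$. These $(n+1)^K$ functions depend only on the counts. Under $P_0$ they are orthogonal, with $\E_0\Psi_{\bs r}^2=\prod_t\binom n{r_t}$. They therefore form a basis, and Parseval's identity gives
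\begin{equation}\label{pars}
1+\chi^2(\theta)=\sum_{\bs r}(\E_\theta\Psi_{\bs r})^2\prod_{t=1}^K\binom n{r_t}^{-1}.
\end{equation}
By independence, $\E_\theta\Psi_{\bs r}$ is the sum of $\prod_{i=1}^n\E_\theta\,x_{S_i}$ over all tuples $(S_1,\ldots,S_n)$ that cover each $t$ exactly $r_t$ times.

\medskip

{\it Step 2: counting tiles.} Take $|\theta|\le1/8$, so that $\delta\le1$. Fix one partition into tiles for each set that has one. By Lemma~\ref{L4}, a contributing tuple is determined by listing, for each tile $B$, the edges $i$ for which the partition of $S_i$ uses $B$. Let $y_B\in\{0,\ldots,n\}$ be the number of such edges. The vector ${\bs y}=(y_B)$ lies in
\[{\mathscr Y}({\bs r}):=\Big\{{\bs y}:\sum_{B\ni t}y_B=r_t\text{ for all }t\Big\}.\]
Every tile has at least three elements, so
\begin{equation}\label{b1}
|\E_\theta\Psi_{\bs r}|\le\sum_{{\bs y}\in{\mathscr Y}({\bs r})}\prod_B\binom n{y_B}\delta^{3y_B}.
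\end{equation}
Each $t$ lies in at most $\beta:=3\cdot4+4\cdot8+5\cdot16=124$ tiles. Write $s:=\sum_tr_t$, and note that $s\le5\sum_By_B$ for ${\bs y}\in{\mathscr Y}({\bs r})$. There are at most $\beta^{r_t}$ ways to write $r_t$ as an ordered sum of $\beta$ nonnegative integers. Hence $|{\mathscr Y}({\bs r})|\le\beta^s$.

Convexity of $y\mapsto y\log y$ gives $r_t^{r_t}\le\beta^{r_t}\prod_{B\ni t}y_B^{y_B}$, where $0^0:=1$. Combining this with $\binom nr\ge(n/r)^r$ and $y_B\le n$, we find for every ${\bs y}\in{\mathscr Y}({\bs r})$ that
\begin{equation}\label{b2}
\prod_t\binom n{r_t}^{-1}\le\beta^s\prod_B\Big(\frac{y_B}n\Big)^{|B|y_B}\le\beta^s\prod_B\Big(\frac{y_B}n\Big)^{3y_B}.
\end{equation}

\medskip

{\it Step 3: summation.} Apply the Cauchy-Schwarz inequality to \eqref{b1}, and insert the result and \eqref{b2} into \eqref{pars}. Each ${\bs y}$ belongs to at most one set ${\mathscr Y}({\bs r})$, so the bound factorizes over the tiles:
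\[1+\chi^2(\theta)\le\prod_B\sum_{y=0}^n\big(\beta^{10}\delta^6\big)^y\binom ny^2\Big(\frac yn\Big)^{3y}\le\prod_B\sum_{y=0}^n\Big(\frac{\varepsilon y}n\Big)^y.\]
Here $\varepsilon:=e^2\beta^{10}\delta^6=64e^2\beta^{10}\theta^2$, and we used $\binom ny\le(en/y)^y$. For $\varepsilon\le1/2$, the last sum is at most $1+\sum_{y\ge1}\varepsilon^yy/n\le1+4\varepsilon/n$. There are at most $\beta K$ tiles, so $1+\chi^2(\theta)\le\exp(4\beta\varepsilon K/n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{P3}}\label{SS:PF}
Decrease $\theta_0$, if necessary, so that $C_0\theta_0^2\le\log2$ and $(f^\theta,g^\theta)\in{\mathscr C}_{20}$ for $|\theta|\le\theta_0$.

\medskip

{\it Step 1: the lower bound.} Take $\theta:=\theta_0\min\{1,\sqrt{n/K}\}$. By Lemma~\ref{L5}, $\chi^2(\theta)\le1$, so the total variation distance between $P_\theta$ and $P_0$ is at most $1/2$. Every test between these two laws therefore errs with probability at least $1/4$ under one of them. Their values of $f_1$ differ by $\theta/2$. Hence every estimator satisfies $|\tilde f_1-f_1|\ge\theta/4$ with probability at least $1/4$ under one of the two models. This gives the lower bound with $c=\theta_0^2/64$.

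\medskip

{\it Step 2: uniform constants on ${\mathscr C}_M$.} Let $|z|=1$. We have $|1-H(z)-(1-z)\E\,T|\le M|1-z|^2/2$ and $\E\,T\ge2$. So $|1-H(z)|\ge|1-z|$ if $|1-z|\le2/M$. If $|1-z|>2/M$, then for a suitable $\ell$,
\[{\rm Re}\,(1-H(z))\ge\frac{|1-z^\ell|^2+|1-z^{\ell+1}|^2}{2M}\ge\frac{|1-z|^2}{4M}\ge\frac{|1-z|}{2M^2}.\]
Both $|1-F(z)|$ and $|1-G(z)|$ are at most $\sqrt M\,|1-z|$. By \eqref{UV} and the maximum principle, $\Lambda\le2M^{5/2}$. Also $c_0\ge2/\sqrt M$.

Next let $w_h:=\PP(d(h)=1\,|\,d(0)=1)$. Lorden's inequality \cite{LOR} states that $\sum_{h=0}^jw_h\le\lambda j+\lambda^2\E\,T^2$. The number $N_L$ of times $t\in\{1,\ldots,L\}$ with $d(t)=1$ therefore satisfies
\[\Var N_L=\lambda(1-\lambda)L+2\lambda\sum_{j=1}^{L-1}\sum_{h=1}^j(w_h-\lambda)\le ML.\]
Since $|\sum_{t=1}^Ld(t)^2-2N_L|\le1$, the right-hand side of \eqref{Wb} is at most $C/L$, where now $C=C(m,M)$.

\medskip

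{\it Step 3: the upper bound.} The loss of the truncated estimator is at most $2m$, so we may assume $K\ge2m+2$. By Step~2 and Chebyshev's inequality, the event ${\mathscr E}$ that $W_k\ge c_0n|I_k|/2$ for all $k\le m$ has probability at least $1-C/K$. By \eqref{err} and \eqref{L2b},
\[\E\big[(|\hat{\bs a}-{\bs a}|^2+|\hat{\bs b}-{\bs b}|^2)\,1_{\mathscr E}\big]\le Cn/K.\]
The map $\Phi$ is Lipschitz on $[-2,2]^{2m}$, and $({\bs a},{\bs b})\in[-1,1]^{2m}$. Since the loss is bounded, it is always at most $C(|\hat{\bs a}-{\bs a}|^2+|\hat{\bs b}-{\bs b}|^2)$. This proves (i).

\medskip

{\it Step 4: part (ii).} Suppose $K/n\to\infty$. Applying Proposition~\ref{P1} along subsequences shows that $\hat f_k\to f_k$ in probability for each $k$. Let $\tilde f$ be the nonnegative sequence with partial sums $\min\{1,\sum_{j\le k}\max\{\hat f_j,0\}\}$. It converges to $f$ coordinatewise in probability and has total mass at most $1$. Since $f$ has mass $1$, it converges in $\ell^1$ as well. The same construction works for $g$.

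Conversely, suppose $K/n$ is bounded along a subsequence. By Lemma~\ref{L5} there is a fixed $\theta\ne0$ with $\chi^2(\theta)\le1$ along that subsequence. As in Step~1, no estimator of $f_1$ is consistent under both $P_0$ and $P_\theta$. \hfill$\Box$

\section{Discussion and concluding remarks}\label{DISC}

Under \eqref{A}, the aggregate count determines both distributions, and ratios of increment moments estimate them with asymptotically normal errors. For large graphs there are two rates. The autocorrelations of the increments are estimated at rate $\sqrt K$ for any $n$, whereas telling on-times from off-times can require $n$ times as many observations.

We close with three questions that our results do not answer.

(i)~Proposition~\ref{P3} gives the order of the worst-case risk, and its lower bound is constructed around one geometric model. We do not claim that the covariance in Proposition~\ref{P1} is the smallest possible. An efficiency bound at a general pair $(f,g)$ remains to be found.

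(ii)~Our rates concern a fixed number of probabilities. For the entire distributions we have only determined when consistency is possible. Rates in $\ell^1$ would require a choice of $m$ that grows with $K/n$.

(iii)~For triangle or wedge counts, Proposition~\ref{P2}(i) gives asymptotic normality of the empirical moments when $\E\,T^2<\infty$. Our treatment of heavier tails uses that the edge count is a sum over independent edges, and it does not transfer directly.

\appendix

\section{Multilinear forms in a growing number of edges}\label{AppA}

In this appendix we prove Lemma~\ref{L3}. Let $Q=Q(d_1,\ldots,d_n)$ be a fixed linear combination of the $Q_{2,k}$ and $Q_{3,k}$. Constants may depend on its coefficients, but not on $n$ or $L$. Let $\gamma_1,\ldots,\gamma_n$ be independent centered stationary Gaussian sequences with covariance function $c$, independent of the edges.

\medskip

{\it Step 1: Gaussian replacement.} We replace $d_i$ by $\gamma_i$ for one edge at a time. When edge $i$ is replaced, let $y_j\in\{d_j,\gamma_j\}$ be the current sequence of edge $j\ne i$. As the indices in $\sum^*$ are distinct, the values of the form before and after the replacement are
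\[Q_0+\sum_{t=1}^{L+m}x_t\,d_i(t)\qquad\text{and}\qquad Q_0+\sum_{t=1}^{L+m}x_t\,\gamma_i(t),\]
where $Q_0$ and $x$ depend only on $(y_j)_{j\ne i}$. Each $x_t$ is a linear combination, with boundedly many terms and bounded coefficients, of expressions
\[\frac1{n\sqrt L}\sum_{j\ne i}y_j(s)\qquad\text{and}\qquad\frac1{n^{3/2}\sqrt L}\Big(\sum_{j\ne i}y_j(s)\sum_{j\ne i}y_j(s')-\sum_{j\ne i}y_j(s)y_j(s')\Big).\]
The $y_j(s)$ are independent and centered, with bounded eighth moments, so $\|\sum_{j\ne i}y_j(s)\|_8\le C\sqrt n$. Hence $\|x_t\|_4\le C(nL)^{-1/2}$, and
\[\E|x|^3\le\Big(\sum_t\|x_t\|_4^2\Big)^{3/2}\le Cn^{-3/2}.\]
Given $(y_j)_{j\ne i}$, the sums $\sum_tx_td_i(t)$ and $\sum_tx_t\gamma_i(t)$ are centered and have the same variance. The conditional third absolute moment of the first is at most $C|x|^3$, by Lemma~\ref{L2}. The same bound then holds for the second, because it is Gaussian. Let $\varphi$ be a bounded function with three bounded derivatives. Taylor's formula, summed over the $n$ replacements, gives
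\[\big|\E\,\varphi(Q(d_1,\ldots,d_n))-\E\,\varphi(Q(\gamma_1,\ldots,\gamma_n))\big|\le C\,n^{-1/2}\sup|\varphi'''|,\]
uniformly in $L$.

\medskip

{\it Step 2: restoring the diagonal terms.} The sequence $\Gamma_t:=n^{-1/2}\sum_i\gamma_i(t)$ is Gaussian with covariance function $c$, for every $n$. Consider the sums of Wick products
\[\tilde Q_{2,k}:=\frac1{\sqrt L}\sum_{t=1}^L(\Gamma_t\Gamma_{t+k}-c_k),\qquad\tilde Q_{3,k}:=\frac1{\sqrt L}\sum_{t=1}^L(\Gamma_t^2\Gamma_{t+k}-c_0\Gamma_{t+k}-2c_k\Gamma_t).\]
By Wick's formula the two groups are uncorrelated. Since $c$ is absolutely summable, their covariances converge as $L\to\infty$ to the expressions in Lemma~\ref{L3}.

Wick products are multilinear, so $\tilde Q_{r,k}$ expands as a sum over all $r$-tuples of edges. The tuples of distinct edges add up to $Q_{r,k}(\gamma_1,\ldots,\gamma_n)$, and they are orthogonal to the remaining ones. By Wick's formula again, they account for a fraction $n(n-1)\cdots(n-r+1)/n^r\ge1-3/n$ of the variance. Therefore
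\[\big\|\tilde Q_{r,k}-Q_{r,k}(\gamma_1,\ldots,\gamma_n)\big\|_2^2\le C/n.\]

\medskip

{\it Step 3: conclusion.} The joint law of the $\tilde Q_{r,k}$ does not depend on $n$. We use the vector version of the Breuer-Major theorem \cite[Thm.~4]{ARC}. It implies that normalized partial sums of a centered, square-integrable function of a stationary Gaussian vector sequence with absolutely summable covariances are asymptotically normal, with the limit of their variances as variance. Apply it to the vectors $(\Gamma_t,\ldots,\Gamma_{t+m})$ and the chosen linear combination. Together with Steps~1 and~2 and the Cram\'er-Wold device, this proves the lemma. \hfill$\Box$

\section{The role of the second moment}\label{AppB}

Here we prove Proposition~\ref{P2}.

\medskip

{\it Step 1: summable mixing coefficients.} Assume $\E\,T^2<\infty$. With $w_h$ as in Subsection~\ref{SS:PF} and $\bar H$ as in Lemma~\ref{L1},
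\[\sum_{h\ge0}(w_h-\lambda)z^h=\frac\lambda{\bar H(z)}\cdot\frac{\E\,T-\bar H(z)}{1-z}.\]
The last fraction has nonnegative coefficients with sum $\E[T(T-1)]/2$. So $\sum_h|w_h-\lambda|<\infty$, by Wiener's lemma.

Start an on-period at time $0$, and let $\epsilon_h$ be the $\ell^1$-distance between the law of the state at time $h$ and the stationary law. Decomposing both laws according to the start of the current cycle gives
\[\epsilon_h\le\sum_{j=0}^h|w_{h-j}-\lambda|\,\PP(T>j)+\lambda\sum_{j>h}\PP(T>j),\]
which is summable in $h$. In the stationary process, the first time $\tau\ge1$ with $d(\tau)=1$ has a finite mean. The strong mixing coefficients of the state of an edge satisfy
\[\alpha(h)\le\sum_{j=1}^h\PP(\tau=j)\,\epsilon_{h-j}+2\,\PP(\tau>h),\]
and are therefore summable too. For $n$ independent edges the coefficients are at most $n\,\alpha(h)$.

\medskip

{\it Step 2: parts (i) and (ii).} A bounded stationary sequence with summable strong mixing coefficients has absolutely summable covariances and satisfies the central limit theorem, possibly with variance zero \cite[Thm.~18.5.4]{IL}. For fixed $n$ this applies to every function of the graph at finitely many consecutive times. That proves (i), and (ii) for finite $\nu$.

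Let $\nu=\infty$. By summability of the one-edge covariances, $\sqrt K(\hat\varrho-\varrho)$ has variance $O(1/n)$. The same is true of the contribution of the diagonal terms $d_i(t)d_i(t+k)-c_k$ to $\sqrt K(\hat c_k-c_k)$. The off-diagonal terms equal a time shift of $Q_{2,k}$, with $L=|I_m|$, up to $o(1)$ in $L^2$. So (ii) follows from Lemma~\ref{L3}.

\medskip

{\it Step 3: part (iii).} Exchanging on and off if necessary, we may assume $\E\,Y^2=\infty$. Let $O$ be the number of times in $\{1,\ldots,K\}$ at which the first edge is on. Fix $x>0$ and put $y:=\lceil x\sqrt K\rceil$. We may condition on the other edges, and $O/K\to\varrho$ in probability. It therefore suffices to show that
\begin{equation}\label{anti}
\sup_{j\ge\varrho K/2}\PP(j\le O<j+y)\to0.
\end{equation}
Counting from time $1$, let $B_j$ be the number of off-slots before the $j$-th on-slot, and let $\kappa_j$ be the number of on-periods that end before that slot. Then $O\ge j$ if and only if $B_j\le K-j$. Moreover
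\[B_j=Y_0+Y_1+\cdots+Y_{\kappa_j},\]
where $Y_0\ge0$ is the initial off-time, and $Y_1,Y_2,\ldots$ are independent copies of $Y$ that are independent of $Y_0$ and $(\kappa_j)$. Since $\kappa_{j+y}-\kappa_j\le y$, Markov's inequality gives $\PP(B_{j+y}-B_j>\eta y)\le\E\,Y/\eta$ for every $\eta>0$. Hence
\[\PP(j\le O<j+y)\le\E\,Y/\eta+\PP\big(K-j-(\eta+1)y<B_j\le K-j\big).\]
The sequence $\kappa_j$ is nondecreasing, and $\kappa_j/j\to1/\E\,X$. So with probability tending to one, $\kappa_j\ge r:=\lfloor\lambda K/4\rfloor$ for all $j\ge\varrho K/2$. Condition on $Y_0$, $\kappa_j$ and $(Y_i)_{i>r}$, and let $\phi$ be the characteristic function of $Y$. By Esseen's concentration inequality \cite{ESS}, the last probability is at most
\[o(1)+C\int_{-1}^1\Big|\phi\Big(\frac s{(\eta+1)y}\Big)\Big|^r{\rm d}s,\]
uniformly in $j\ge\varrho K/2$. As $Y$ has infinite variance, Fatou's lemma gives $(1-|\phi(s)|^2)/s^2\to\infty$ for $s\to0$. Since $r$ is of order $y^2$, the integrand tends to zero for each $s\ne0$, and so does the integral. Letting $\eta\to\infty$ proves \eqref{anti}. \hfill$\Box$

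\end{document}
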